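\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\OR}{\mathsf{OR}}
\newcommand{\MAX}{\mathsf{MAX}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\title{Noisy Computing with Query-Dependent Noise:\\
A Tight $\log\log n$ Gap Between $\OR$ and $\MAX$}
\author{Claude}
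\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of the $\OR$ of $n$ bits and the $\MAX$ of $n$ distinct numbers from noisy queries, when the probability of a wrong answer is known but depends on the bit that is read or the pair that is compared. With a single noise level, Zhu et al.\ showed that the two functions have the same asymptotic query complexity, given by a two-point lower bound. In our setting that bound becomes $W\log\frac{1}{4\delta}$. Here $\delta$ is the error probability, and $W$ is the worst-case cost of a certificate when each query costs the reciprocal of its Kullback--Leibler divergence. We determine how far the bound remains tight. Let $\delta=o(1)$ and let the noise levels be bounded away from zero. For $\OR$ the bound is always asymptotically tight. For $\MAX$, an expected number of
\[
(1+o(1))\,W\Big(\log\frac1\delta+\log\log n\Big)
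\]
queries always suffices. For $n$ a power of two, we construct noise levels in $(1/4,1/2)$ under which this many queries are necessary, including the leading constant. When the reciprocal divergences obey a relaxed triangle inequality and $\delta\le 1/100$, we also determine the complexity of $\MAX$ up to a constant factor for each individual noise matrix. The extra term is then an entropy of the scales at which the elements can be eliminated.
\end{abstract}

\section{Introduction}
In noisy computing, an agent evaluates a function of $n$ variables by asking binary questions whose answers pass through a binary symmetric channel \citep{feige}. The agent chooses its questions adaptively and may err with probability $\delta$. Its aim is to ask as few questions as possible in expectation. Two basic cases are the $\OR$ of $n$ bits, where a query reads one bit, and the $\MAX$ of $n$ numbers, where a query compares two of them. For a fixed crossover probability $p$ and $\delta=o(1)$, \citet{zhu} proved that both have query complexity
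\begin{equation}\label{eq:zhu}
(1\pm o(1))\frac{n\log\frac1\delta}{\KL(p\|1-p)}.
\end{equation}

Formula \eqref{eq:zhu} says that these functions are as easy to compute as to verify. Every zero bit, or every element other than the maximum, has to be dismissed with confidence $1-\delta$, and nothing else contributes to first order. \citet{zhu} remark that neither result is an immediate consequence of the other. One may therefore ask whether the agreement of the two answers reflects a general principle.

This paper tests the principle by letting the crossover probability depend on the query. Some bits may be harder to read than others, and some pairs harder to compare, for instance because they are stored far apart. All crossover probabilities remain known to the agent. We show that the principle survives for $\OR$ and fails for $\MAX$, and we find the exact worst-case size of the failure.

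\subsection{Main Contribution}
Assign to a query with crossover probability $p$ the cost $1/\KL(p\|1-p)$, and let $W$ be the worst-case cost of the cheapest certificate for the value of the function. The argument of \citet{zhu} gives the lower bound $W\log\frac{1}{4\delta}$. Suppose that $\delta=o(1)$ and that the crossover probabilities are bounded away from zero. Then $\OR$ has complexity $(1\pm o(1))W\log\frac1\delta$. Our main result is that for $\MAX$,
\[
(1\pm o(1))\,W\Big(\log\frac1\delta+\log\log n\Big)
\]
queries are sufficient for every noise matrix and necessary for an explicit one, defined for $n$ a power of two. The natural extension of \eqref{eq:zhu} thus holds for all such matrices exactly when $\log\frac1\delta=\omega(\log\log n)$.

The term $W\log\log n$ is the worst case of a quantity $\Phi$ that we call the \emph{scale entropy}. If the costs satisfy a relaxed triangle inequality and $\delta\le1/100$, the complexity of $\MAX$ is $\Theta(n+W\log\frac1\delta+\Phi)$. For example, place the elements on a square grid, and let the divergence of a comparison decay as the inverse square of the distance. Then $W=\Theta(n\log n)$, while error probability $1/100$ requires $\Theta(n\log n\log\log n)$ queries.

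The hard example is a knockout bracket with $h=\log_2 n$ levels, each contributing equally to $W$. Every level is an opportunity to eliminate the maximum by mistake, which suggests that each level can afford an error probability of only $\delta/h$. The difficulty is to prove this for all algorithms, including those that ignore the bracket or revisit eliminated elements. We do so by testing many positions of one element against the single input in which that element is the maximum. Either the corresponding error events are nearly disjoint, or the algorithm makes expensive comparisons whose cost cancels the gain.

The matching algorithm repeatedly runs a sequential test on the cheapest pair of surviving elements. Each element divides its own error budget among the cost scales.

\subsection{Related Work}
For a single noise level, the order of the complexity of $\OR$ and $\MAX$ was found by \citet{feige}, its dependence on $p$ was studied by \citet{zhuopt}, and the constant in \eqref{eq:zhu} is due to \citet{zhu}. Sharp constants for threshold functions followed \citep{wang,gu25}, as did lower bounds for general Boolean functions \citep{gu26}. We use the sequential test of \citet{wald} with unequal thresholds, as \citet{gu25} do. Raising the confidence for elements that have already won many matches goes back to the tournament of \citet{feige}.

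Pair-dependent noise is common in work on ranking and dueling bandits \citep{davidson,falahatgar,saad}. There the noise is typically unknown and tied to the ranks or values of the elements. Here it is known and tied to their labels. Comparisons with known unequal prices have been studied without noise \citep{charikar,gupta,angelov}. We are not aware of earlier tight bounds for the model of this paper.

The closest earlier idea is the gap entropy of best-arm identification. It was proposed by \citet{chenli} and studied by \citet{clq}, and the associated conjecture was recently resolved \citep{aronow,yao}. \citet{clq} show that testing the sign of a Gaussian mean of unknown scale costs the entropy of that scale, refining a result of \citet{farrell}. Our Lemma~\ref{lem:insert} is an analogue of their bound for comparisons. In their setting the entropy is the price of not knowing the gaps. In ours the strength of every query is known, and the agent lacks only the knowledge of which opponent will beat each element. Our lemma also has leading constant $1-o(1)$ as $\delta\to0$, which the exact worst-case result requires.

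\subsection{Paper Organization and Notation}
Section~\ref{sec:problem} defines the two problems and states the results. Section~\ref{sec:or} treats $\OR$ and Section~\ref{sec:max} treats $\MAX$. Section~\ref{sec:ext} extends the results to a single noise level with priced comparisons. Standard facts and short calculations are in the appendices.

Notation: Logarithms are natural unless a base is shown, $0\log\frac10=0$, and $[n]=\{1,\dots,n\}$ with $n\ge2$. We write
\[
D(p)=\KL(p\|1-p)=(1-2p)\log\frac{1-p}{p},
\]
which decreases from $\infty$ to $0$ on $(0,1/2)$. The output of an algorithm is $\hat\mu$ and its number of queries is $M$. A \emph{transcript} consists of the queries, the answers and the output. Its law on input $\bx$ is $\P_\bx$, with expectation $\E_\bx$.

\section{Problem Formulation and Main Results}\label{sec:problem}
Algorithms may be adaptive and randomized and may stop at a random time. Each answer is flipped independently of everything else. An algorithm is \emph{$\delta$-correct} if it errs with probability at most $\delta$ on every input. We let $Q_\OR(\delta)$ and $Q_\MAX(\delta)$ be the infimum of $\max_\bx\E_\bx[M]$ over $\delta$-correct algorithms for the respective problem. In lower bounds we may assume that $\E_\bx[M]$ is finite for all $\bx$.

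\subsection{Noisy $\OR$ Problem}
The input is $\bx\in\{0,1\}^n$. A reading of bit $i$ is flipped with a known probability $p_i\in(0,1/2)$. Put $c_i=1/D(p_i)$ and $W_\OR=\sum_i c_i$.

\subsection{Noisy $\MAX$ Problem}
The input $\bx\in\mathbb{R}^n$ has distinct entries, and $\MAX(\bx)$ is the index of the largest one. Only the order of the entries matters. A comparison of $i$ and $j$ is flipped with a known probability $p_{ij}=p_{ji}\in(0,1/2)$. Put $D_{ij}=D(p_{ij})$ and call $c_{ij}=1/D_{ij}$ the \emph{cost} of the pair. For $i\ne\MAX(\bx)$, define
\[
R_i(\bx)=\min\{c_{ij}:x_j>x_i\},\qquad K_i(\bx)=\lfloor\log_2R_i(\bx)\rfloor .
\]
Thus $R_i$ is the cost of the cheapest comparison that eliminates $i$, and $K_i$ is its \emph{scale}. The certificate cost is
\[
W=\max_\bx\sum_{i\ne\MAX(\bx)}R_i(\bx).
\]
Placing the most expensive pair on top shows that $W\ge\max_{i\neq j}c_{ij}$.

Let $\cK=\{\lfloor\log_2c_{ij}\rfloor:i\ne j\}$ be the set of scales. An \emph{allocation} is an array of positive numbers $a_{ik}$, for $i\in[n]$ and $k\in\cK$, with $\sum_k a_{ik}\le1$ for every $i$. The \emph{scale entropy} is
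\begin{equation}\label{eq:phi}
\Phi=\inf_{a}\,\max_\bx\sum_{i\ne\MAX(\bx)}R_i(\bx)\log\frac{1}{a_{i,K_i(\bx)}},
\end{equation}
where the infimum is over allocations. The next lemma, proved in Appendix~\ref{app:helper}, explains the name. For a distribution $\nu$ on orders, write
\[
w_{ik}=\E_{\bx\sim\nu}\big[R_i(\bx)\,\one\{i\neq\MAX(\bx),\ K_i(\bx)=k\}\big],\qquad w_i=\sum_kw_{ik}.
\]

\begin{lemma}\label{lem:phi}
For every noise matrix:
\begin{enumerate}
\item[(a)] $\Phi\le W\min\{\log|\cK|,\ \log\lceil\log_2n\rceil+4\}$.
\item[(b)] $\Phi=\max_\nu\sum_{i,k}w_{ik}\log\frac{w_i}{w_{ik}}$. A maximizing $\nu$ satisfies $\sum_{i,k}w_{ik}\log\frac1{a_{ik}}\ge\Phi$ for every allocation $a$.
\end{enumerate}
\end{lemma}

With a single noise level $p$ we have $W=(n-1)/D(p)$ and $\Phi=0$.

\subsection{Main Results}
The first two theorems are direct extensions of results of \citet{zhu}. They serve as the baseline.

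\begin{theorem}[Bounds for $\OR$]\label{thm:or}
For all $p_1,\dots,p_n$ and $0<\delta<1/4$,
\[
W_\OR\log\frac1{4\delta}\le Q_\OR(\delta)\le W_\OR\Big(\log\frac1\delta+2\Big)+n .
\]
\end{theorem}

\begin{theorem}[Two-point lower bound for $\MAX$]\label{thm:two}
For every noise matrix and $0<\delta<1/4$,
\[
Q_\MAX(\delta)\ge\max\Big\{W\log\frac1{4\delta},\ (1-2\delta)(n-1)\Big\}.
\]
\end{theorem}

Let $n=2^h$. For $0\le k\le h$, split $[n]$ into consecutive \emph{blocks} of size $2^k$. The \emph{dyadic matrix} has $c_{ij}=2^k$, where $2^k$ is the size of the smallest block containing $i$ and $j$. Since $D(1/4)>1/2$, all its crossover probabilities lie in $(1/4,1/2)$.

\begin{theorem}[Lower bound for the dyadic matrix]\label{thm:dyadic}
For the dyadic matrix, $W=n\log_2n$, and for $0<\delta\le1/100$,
\[
Q_\MAX(\delta)\ge W\Big((1-3\sqrt\delta)\log\frac{\log_2n}{\delta}-4\Big).
\]
\end{theorem}

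\begin{theorem}[Upper bound for $\MAX$]\label{thm:upper}
For every noise matrix and $0<\delta<1/4$, there is a deterministic $\delta$-correct algorithm whose expected number of queries on every input is at most
\[
W\Big(\log\frac1\delta+4\Big)+\Phi+n\ \le\ W\Big(\log\frac{\lceil\log_2n\rceil}{\delta}+8\Big)+n .
\]
\end{theorem}

If all crossover probabilities are at least a constant $p_0>0$, then $W_\OR$ and $W$ are at least $(n-1)/D(p_0)$. The additive terms $n$ are then negligible as $\delta\to0$, and the four theorems give the following.

\begin{corollary}\label{cor:main}
Let $n\to\infty$ and $\delta=o(1)$, and let all crossover probabilities be bounded away from zero.
\begin{enumerate}
\item[(a)] Always, $Q_\OR(\delta)=(1\pm o(1))W_\OR\log\frac1\delta$.
\item[(b)] If $\log\frac1\delta=\omega(\log\log n)$, then $Q_\MAX(\delta)=(1\pm o(1))W\log\frac1\delta$ for every noise matrix.
\item[(c)] For every noise matrix, $Q_\MAX(\delta)\le(1+o(1))W(\log\frac1\delta+\log\log n)$. For the dyadic matrix this holds with equality.
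\end{enumerate}
\end{corollary}

For instance, at $\delta=(\log n)^{-\beta}$ with fixed $\beta>0$, the worst ratio of $Q_\MAX$ to the two-point bound tends to $1+1/\beta$ along powers of two. At $\delta=1/100$ the ratio for the dyadic matrix grows as $\log\log n$.

For $\kappa\ge1$, call the costs \emph{$\kappa$-metric} if $c_{ij}\le\kappa\max\{c_{il},c_{lj}\}$ for all distinct $i,j,l$. The $\alpha$th power of any metric is $2^\alpha$-metric. For such costs, the scale entropy is the right quantity for each individual matrix.

\begin{theorem}[Characterization for metric costs]\label{thm:metric}
If the costs are $\kappa$-metric and $0<\delta\le1/100$, then
\[
\frac{1}{24\kappa}\Big(n+W\log\frac1\delta+\Phi\Big)\le Q_\MAX(\delta)\le2\Big(n+W\log\frac1\delta+\Phi\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:grid}
Fix $d\ge1$ and $\alpha>0$. Index the elements by $[m]^d$, so that $n=m^d$, and let $D_{ij}=\|i-j\|_\infty^{-\alpha}$. For $0<\delta\le1/100$ and $m\to\infty$,
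\[
Q_\MAX(\delta)=\begin{cases}
\Theta\big(n\log\frac1\delta\big),&\alpha<d,\\[2pt]
\Theta\big(n\log n\cdot\log\frac{\log n}{\delta}\big),&\alpha=d,\\[2pt]
\Theta\big(n^{\alpha/d}\log\frac1\delta\big),&\alpha>d.
\end{cases}
\]
\end{corollary}

Corollary~\ref{cor:grid} is proved in Appendix~\ref{app:helper}.

\section{Noisy $\OR$ Problem}\label{sec:or}
\subsection{Lower Bound}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:or}]
We follow \citet{zhu}. Let $\mathbf{e}_i$ have a single one at position $i$, and let $M_i$ count the readings of bit $i$. Apply Lemma~\ref{lem:std}(a) and (b) to the inputs $\mathbf 0$ and $\mathbf e_i$ and the event $\{\hat\mu=1\}$. This gives $2\delta\ge\frac12\exp(-\E_{\mathbf 0}[M_i]/c_i)$, so $\E_{\mathbf 0}[M_i]\ge c_i\log\frac1{4\delta}$. Summing over $i$ proves the bound.
\end{proof}

\subsection{Upper Bound}
Both of our algorithms use Wald's test, given in Algorithm~\ref{alg:test}. It decides between the two possible true answers $H_1,H_2$ of one query, with a separate threshold for rejecting each.

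\begin{algorithm}[h]
\caption{\textsc{Test}}\label{alg:test}
\textbf{Input}: A query with crossover probability $p$, its possible answers $H_1,H_2$, thresholds $\theta_1,\theta_2>0$.
\begin{algorithmic}[1]
\State Set $\lambda\gets\log\frac{1-p}{p}$ and $\Lambda\gets0$.
\While{$-\theta_1<\Lambda<\theta_2$}
\State Make the query. Add $\lambda$ to $\Lambda$ if the answer is $H_1$, and subtract $\lambda$ otherwise.
\EndWhile
\State Reject $H_1$ if $\Lambda\le-\theta_1$. Otherwise reject $H_2$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:test}
Let $c=1/D(p)$. If $H_u$ is true, \textsc{Test} rejects it with probability at most $e^{-\theta_u}$. If $\theta_{\rm rej}$ is the threshold of the answer that is actually rejected, then
\[
\E[M]\le\E[c(\theta_{\rm rej}+\lambda)]\le\E[c(\theta_{\rm rej}+1)+1].
\]
\end{lemma}
\begin{proof}
By symmetry, let $H_1$ be true. Then $e^{-\Lambda}$ is a nonnegative martingale started at $1$, so it reaches $e^{\theta_1}$ with probability at most $e^{-\theta_1}$. The walk $\Lambda$ has drift $D(p)$, and its final value is at most $\theta_{\rm rej}+\lambda$ whichever answer is rejected. Wald's identity gives the first bound on $\E[M]$. The second follows from $c\lambda=\frac1{1-2p}=1+2p\lambda c$ and $2p\lambda\le2p\log\frac1p<1$.
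\end{proof}

The algorithm for $\OR$ applies \textsc{Test} to the bits in turn. For bit $i$, the threshold for rejecting the value $1$ is $\log\frac1\delta$, and the threshold for rejecting the value $0$ is $\log\frac{W_\OR}{c_i\delta}$. The algorithm outputs $1$ as soon as a value $0$ is rejected, and outputs $0$ if this never happens.

\subsubsection{Error Analysis}
If some $x_i=1$, an error requires the test of that bit to reject the value $1$, which has probability at most $\delta$. If $\bx=\mathbf 0$, the error probability is at most $\sum_ic_i\delta/W_\OR=\delta$.

\subsubsection{Query Analysis}
At most one test rejects the value $0$. By Lemma~\ref{lem:test},
\[
\E[M]\le W_\OR\Big(\log\frac1\delta+1\Big)+n+\max_ic_i\log\frac{W_\OR}{c_i}.
\]
The last term is at most $W_\OR/e$. This completes the proof of Theorem~\ref{thm:or}.

\section{Noisy $\MAX$ Problem}\label{sec:max}
\subsection{Lower Bound}
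On a given input, let $T_i$ be the number of comparisons between $i$ and elements larger than $i$. Each comparison is counted once, so $M=\sum_iT_i$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $\bx$ and $i\ne\MAX(\bx)$, and obtain $\bx'$ by moving $i$ to the top. Only the comparisons counted by $T_i$ on $\bx$ change their law, and each has divergence at most $1/R_i(\bx)$. Lemma~\ref{lem:std}(a) and (b), applied to the event $\{\hat\mu=i\}$, give $\E_\bx[T_i]\ge R_i(\bx)\log\frac1{4\delta}$. Moreover, a transcript without such comparisons has the same probability under both inputs. Hence
\[
\P_\bx(T_i=0)\le\P_\bx(\hat\mu=i)+\P_{\bx'}(\hat\mu\ne i)\le2\delta.
\]
Summing over $i$ and maximizing over $\bx$ proves both bounds.
\end{proof}

This proof allows each position of $i$ to use the whole error budget of $\bx'$. The key lemma shows that positions at different scales must share it.

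\begin{lemma}[Insertion lemma]\label{lem:insert}
Fix a $\delta$-correct algorithm with $\delta\le1/100$, an element $i$, and an order of the other elements. Let $r>0$ and let $\cL$ be a finite set of integers. For $k\in\cL$, let $\bx^k$ be obtained by inserting $i$ into this order, and let $\cS_k$ be the set of elements above $i$ in $\bx^k$. Suppose that
\[
\cS_k\neq\emptyset,\qquad \cS_l\subseteq\cS_k\ \text{ for } l>k,\qquad c_{ij}\ge r2^k\ \text{ for all }j\in\cS_k .
\]
Then there are numbers $b_k>0$ with $\sum_{k\in\cL}b_k\le\frac32\delta$ such that, for all $k\in\cL$,
\[
\E_{\bx^k}[T_i]\ge r2^k\Big((1-3\sqrt\delta)\log\frac1{b_k}-\log2\Big).
\]
\end{lemma}

\begin{proof}
Write $\P_k$ for $\P_{\bx^k}$, and $\P_*$ for the law of the transcript when $i$ is inserted on top. Let $M_j$ count the comparisons of $i$ with $j$. Define
\[
I_k=\sum_{j\in\cS_k}M_jD_{ij},\qquad\Lambda_k=\log\frac{d\P_k}{d\P_*},\qquad\cG_k=\{\hat\mu\ne i,\ I_k\ge1\}.
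\]
The two laws differ only in the comparisons of $i$ with $\cS_k$. By Lemma~\ref{lem:std}(a), $\KL(\P_k\|\P_*)=\E_k[I_k]$.

\smallskip
\noindent\textbf{Step 1: $\cG_k$ is likely under $\P_k$.}
Under $\P_*$, a comparison of $i$ with $j\in\cS_k$ multiplies the squared likelihood ratio by a factor with conditional mean
\[
\frac{p_{ij}^2}{1-p_{ij}}+\frac{(1-p_{ij})^2}{p_{ij}}\le e^{2D_{ij}},
\]
where the inequality is Lemma~\ref{lem:chi}. So the running value of $e^{2\Lambda_k-2I_k}$ is a nonnegative supermartingale, and $\E_*[e^{2\Lambda_k-2I_k}]\le1$. Let $\cA=\{\hat\mu\ne i,\ I_k<1\}$. Since $\P_*(\cA)\le\delta$, the Cauchy--Schwarz inequality gives
\[
\P_k(\cA)=\E_*[e^{\Lambda_k}\one_\cA]\le\sqrt{\delta\,\E_*[e^{2\Lambda_k}\one_\cA]}\le e\sqrt\delta .
\]
Also $\P_k(\hat\mu=i)\le\delta$, because $\cS_k\ne\emptyset$. Therefore
\begin{equation}\label{eq:good}
\P_k(\cG_k)\ge1-\delta-e\sqrt\delta\ge1-3\sqrt\delta .
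\end{equation}

\noindent\textbf{Step 2: Splitting the error budget.}
On $\bigcup_k\cG_k$, let $J=\max\{l\in\cL:I_l\ge1\}$. Note that $J\ge k$ on $\cG_k$. Define
\[
g_k=\one_{\cG_k}\exp\big(1-2^{J-k}\big),\qquad b_k=\E_*[g_k].
\]
We have $b_k>0$ by \eqref{eq:good}, since $\P_k$ and $\P_*$ have the same support. On every transcript,
\[
\sum_{k\in\cL}g_k\le\one\{\hat\mu\ne i\}\sum_{t\ge0}e^{1-2^t}\le\frac32\,\one\{\hat\mu\ne i\}.
\]
Taking the expectation under $\P_*$ gives $\sum_kb_k\le\frac32\delta$.

\smallskip
\noindent\textbf{Step 3: Charging for expensive comparisons.}
On input $\bx^k$,
\begin{equation}\label{eq:T}
T_i=\sum_{j\in\cS_k}M_jD_{ij}\,c_{ij},
\end{equation}
so $T_i\ge r2^kI_k$. On $\cG_k$ we have $\cS_J\subseteq\cS_k$ and $I_J\ge1$, which improves this to
\[
T_i\ge r2^k(I_k-I_J)+r2^JI_J\ge r2^k\big(I_k+2^{J-k}-1\big).
\]
Consequently,
\begin{equation}\label{eq:charge}
\frac{\E_k[T_i]}{r2^k}\ge\KL(\P_k\|\P_*)+\E_k\big[\one_{\cG_k}(2^{J-k}-1)\big].
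\end{equation}

\noindent\textbf{Step 4: Combining the bounds.}
Apply Lemma~\ref{lem:std}(c) to $f=\log(1+g_k/b_k)$. We have $\E_*[e^f]=2$. Also $f\ge0$ everywhere and $f\ge\log(g_k/b_k)$ on $\cG_k$. Thus
\[
\KL(\P_k\|\P_*)\ge\P_k(\cG_k)\log\frac1{b_k}-\E_k\big[\one_{\cG_k}(2^{J-k}-1)\big]-\log2 .
\]
The middle term cancels the last term of \eqref{eq:charge}. The lemma now follows from \eqref{eq:good} and $b_k<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyadic}]
For $1\le k\le h$, each block of size $2^k$ contains exactly one element with $R_i=2^k$, namely the smaller of the maxima of its two halves. Hence every input has $\sum_iR_i=nh$, and $W=nh$.

Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]$. Fix $i$ and condition on $(X_j)_{j\ne i}$. Let $U_k$ be the largest $X_j$, $j\ne i$, in the block of size $2^k$ that contains $i$, with $U_0=0$. Almost surely, $R_i=2^k$ if and only if $U_{k-1}<X_i<U_k$. Put
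\[
V_k=2^k(U_k-U_{k-1}),\qquad\cL=\{k\in[h]:V_k>0\}.
\]
For $k\in\cL$, consider the finitely many orders that arise from $X_i\in(U_{k-1},U_k)$, and let $\bx^k$ be one that minimizes the expectation of $T_i$. These inputs satisfy the assumptions of Lemma~\ref{lem:insert} with $r=1$. Averaging over $X_i$ gives
\begin{equation}\label{eq:cond}
\E\big[T_i\mid(X_j)_{j\ne i}\big]\ge\sum_{k\in\cL}V_k\Big((1-3\sqrt\delta)\log\frac1{b_k}-\log2\Big),
\end{equation}
where the $b_k$ depend on $(X_j)_{j\ne i}$ and sum to at most $\frac32\delta$.

The variable $U_k$ is the maximum of $2^k-1$ uniform variables. So $\E[U_k]=1-2^{-k}$ and $\E[V_k]=1$. With $N=2^{k-1}$,
\[
\E[V_k^2]\le4^k\,\E[(1-U_{k-1})^2]=\frac{2\cdot4^k}{N(N+1)}\le8 .
\]
Jensen's inequality, under the probability measure with density $V_k$, gives $\E[V_k\log V_k]\le\log\E[V_k^2]\le\log8$.

Next, the inequality $\log t\ge1-1/t$ at $t=V_k\delta/(hb_k)$ yields
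\[
V_k\log\frac1{b_k}\ge V_k\log\frac h\delta-V_k\log V_k+V_k-\frac{hb_k}{\delta}.
\]
Summing over $k\in\cL$ and taking expectations,
\[
\E\sum_{k\in\cL}V_k\log\frac1{b_k}\ge h\Big(\log\frac h\delta-\log8-\frac12\Big).
\]
Since $\log8+\frac12+\log2<4$, inequality \eqref{eq:cond} gives $\E[T_i]\ge h\big((1-3\sqrt\delta)\log\frac h\delta-4\big)$. Summing over $i$ bounds the average of $\E_\bx[M]$ over random inputs, and hence its maximum.
\end{proof}

For metric costs we would like to draw the input from the distribution $\nu$ of Lemma~\ref{lem:phi}(b). Under $\nu$, however, the order of the other elements may reveal the scale of $i$. We therefore keep only the marginals of $\nu$ and place the elements independently.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:metric}]
Let $\nu$ be a maximizer in Lemma~\ref{lem:phi}(b). Let $\pi_{ik}$ be the probability under $\nu$ that $i$ is not the maximum and $K_i=k$. Then $w_{ik}\le2^{k+1}\pi_{ik}$. Define
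\[
\cB(i,k)=\{i\}\cup\{j\ne i:c_{ij}<2^k/\kappa\}.
\]
Any two elements of $\cB(i,k)$ form a pair of cost less than $2^k$, so the smaller of them has scale less than $k$. On every input, at most one element of $\cB(i,k)$ therefore has scale at least $k$. Thus
\begin{equation}\label{eq:pack}
\sum_{j\in\cB(i,k)}\ \sum_{l\ge k}\pi_{jl}\le1 .
\end{equation}

We construct a random input as follows. Element $n$ is on top. Each $i<n$ independently receives level $k\in\cK$ with probability $\pi_{ik}/2$, and level $-\infty$ otherwise. These elements are ordered by level, with ties broken by index.

Call $(i,k)$ \emph{regular} if $i\notin\cB(n,k)$. For a regular pair, we have $i\neq n$ and $n\notin\cB(i,k)$. Let $\cF_{ik}$ be the event that no element of $\cB(i,k)\setminus\{i\}$ has level at least $k$. This event does not depend on the level of $i$, and $\P(\cF_{ik})\ge1/2$ by \eqref{eq:pack}.

Fix a $\delta$-correct algorithm and $i<n$, and condition on the levels of the other elements. Let $\cL$ consist of the $k\in\cK$ for which $(i,k)$ is regular and $\cF_{ik}$ holds. Let $\bx^k$ be the input in which $i$ has level $k$. The sets $\cS_k$ contain $n$, decrease with $k$, and avoid $\cB(i,k)$. So Lemma~\ref{lem:insert} applies with $r=1/\kappa$. As $1-3\sqrt\delta\ge0.7$ and $b_k\le0.015$, it gives
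\[
\E_{\bx^k}[T_i]\ge\frac{2^k}{2\kappa}\log\frac1{b_k}.
\]
For regular $(i,k)$, put $a_{ik}=\E[b_k\mid\cF_{ik}]$. For each $i$ these numbers sum to at most $2\,\E\sum_{k\in\cL}b_k\le3\delta<1/2$. Averaging over all levels and using Jensen's inequality,
\begin{equation}\label{eq:reg}
\E[M]\ge\sum_{(i,k)\text{ regular}}\frac{\pi_{ik}}2\cdot\P(\cF_{ik})\cdot\frac{2^k}{2\kappa}\log\frac1{a_{ik}}
\ge\frac1{16\kappa}\sum_{(i,k)\text{ regular}}w_{ik}\log\frac1{a_{ik}}.
\end{equation}

For the remaining pairs put $a_{ik}=2^{k-k^*-2}$, where $k^*=\max\cK$. These also sum to at most $1/2$ for each $i$, so $a$ is an allocation. By \eqref{eq:pack}, $\sum_{i\in\cB(n,k)}w_{ik}\le2^{k+1}$. Hence
\begin{equation}\label{eq:irr}
\sum_{(i,k)\text{ not regular}}w_{ik}\log\frac1{a_{ik}}\le\sum_{t\ge0}2^{k^*+1-t}(t+2)\log2=12\cdot2^{k^*}\log2\le9W .
\end{equation}

Write $Q=Q_\MAX(\delta)$. Lemma~\ref{lem:phi}(b), together with \eqref{eq:reg} and \eqref{eq:irr}, gives $\Phi\le16\kappa Q+9W$. For $\delta\le1/100$, Theorem~\ref{thm:two} gives $W\le Q/3$, $W\log\frac1\delta\le2Q$ and $n\le3Q$. Thus $\Phi\le19\kappa Q$, and $n+W\log\frac1\delta+\Phi\le24\kappa Q$.
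\end{proof}

\subsection{Upper Bound}
Fix an allocation $a$ that comes within $1$ of the infimum in \eqref{eq:phi}. Algorithm~\ref{alg:max} plays $n-1$ \emph{matches}, each of which removes one element. Element $i$ has error budget $\delta a_{ik}$ for scale $k$, and divides it among its matches at that scale.

\begin{algorithm}[h]
\caption{Proposed \textsc{CheapestPair} algorithm}\label{alg:max}
\textbf{Input}: Noise matrix, allocation $a$, error probability $\delta$.\\
\textbf{Output}: Estimate of $\MAX(\bx)$.
\begin{algorithmic}[1]
\State Set $\cS\gets[n]$, and $t_{ik}\gets0$ for all $i,k$.
\While{$|\cS|>1$}
\State Choose distinct $i,j\in\cS$ minimizing $c_{ij}$, and set $k\gets\lfloor\log_2c_{ij}\rfloor$.
\For{$u\in\{i,j\}$}
\State Set $t_{uk}\gets t_{uk}+1$ and $\theta_u\gets\log\frac{t_{uk}(t_{uk}+1)}{\delta\,a_{uk}}$.
\EndFor
\State Run \textsc{Test} on $\{i,j\}$, with threshold $\theta_u$ for rejecting ``$u$ is the larger one''.
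\State Remove from $\cS$ the element that was rejected.
\EndWhile
\State \Return the remaining element.
\end{algorithmic}
\end{algorithm}

\subsubsection{Error Analysis}
\begin{lemma}\label{lem:err}
\textsc{CheapestPair} is $\delta$-correct.
\end{lemma}
\begin{proof}
Let $i=\MAX(\bx)$. Suppose that $i$ plays a $t$th match at scale $k$. Conditionally on the past, Lemma~\ref{lem:test} shows that this match removes $i$ with probability at most $\delta a_{ik}/(t(t+1))$. The sum over all $k$ and $t\ge1$ is at most $\delta$.
\end{proof}

\subsubsection{Query Analysis}
\begin{lemma}\label{lem:cost}
On every input, \textsc{CheapestPair} satisfies $\E[M]\le W(\log\frac1\delta+4)+\Phi+n$.
\end{lemma}
\begin{proof}
Rank the elements by their time of removal, with later ones higher and the output on top. Call this random order $\by$. It need not agree with the input. When $i$ is removed in a match against $j$, the elements above $i$ in $\by$ are exactly those of $\cS\setminus\{i\}$. The pair $\{i,j\}$ is the cheapest in $\cS$, so $c_{ij}=R_i(\by)$ and the match has scale $K_i(\by)$.

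Let $t_i$ be the counter of $i$ in that match. Apply Lemma~\ref{lem:test} to each match, conditionally on the past, and use $\log(t(t+1))\le t$ for integers $t\ge1$. This gives
\begin{equation}\label{eq:cost}
\E[M]\le n-1+\E\sum_{i\ne\MAX(\by)}R_i(\by)\Big(\log\frac1\delta+\log\frac1{a_{i,K_i(\by)}}+t_i+1\Big).
\end{equation}
For every order $\by$, we have $\sum_iR_i(\by)\le W$ and $\sum_iR_i(\by)\log(1/a_{i,K_i(\by)})\le\Phi+1$.

It remains to bound the terms with $t_i$. Before its removal, $i$ won $t_i-1$ matches at the same scale. Each element $l$ that it removed in those matches has $R_l(\by)\ge R_i(\by)/2$. Since every element is removed by at most one opponent,
\[
\sum_iR_i(\by)(t_i-1)\le2\sum_lR_l(\by)\le2W .
\]
So $\sum_iR_i(\by)t_i\le3W$, and substituting in \eqref{eq:cost} proves the lemma.
\end{proof}

Lemmas~\ref{lem:err}, \ref{lem:cost} and \ref{lem:phi}(a) prove Theorem~\ref{thm:upper}. They also prove the upper bound in Theorem~\ref{thm:metric}, because $\log\frac1\delta>4$ when $\delta\le1/100$.

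\section{Extension to Priced Comparisons}\label{sec:ext}
The dyadic matrix has crossover probabilities that approach $1/2$. This cannot be avoided: if they stay in a fixed compact subinterval of $(0,1/2)$, then $|\cK|=O(1)$ and $\Phi=O(W)$. The same gap does arise at a single fixed noise level $p$ when comparisons have different prices.

Let comparing $i$ and $j$ have price $\gamma_{ij}>0$, and put $c_{ij}=\gamma_{ij}/D(p)$. Define $W$ and $\Phi$ from these costs, and let $Q^\gamma(\delta)$ be the optimal worst-case expected total price.

\paragraph{Lower bounds}
Redefine $T_i$ as the total price of the comparisons between $i$ and larger elements. Identity \eqref{eq:T} remains true with $D_{ij}=D(p)$. It is the only link between $T_i$ and the costs in Lemma~\ref{lem:insert} and in the first bound of Theorem~\ref{thm:two}. Hence $Q^\gamma(\delta)\ge W\log\frac1{4\delta}$. For $\delta\le1/100$, Theorem~\ref{thm:dyadic} holds for $Q^\gamma$ under dyadic costs, and $\Phi\le19\kappa Q^\gamma(\delta)$ under $\kappa$-metric costs.

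\paragraph{Upper bound}
By the first bound of Lemma~\ref{lem:test}, a match has expected price at most $c_{ij}\E[\theta_{\rm rej}+\lambda]$. The proof of Lemma~\ref{lem:cost}, with allocations approaching the infimum, then gives
\[
Q^\gamma(\delta)\le W\Big(\log\frac1\delta+3+\log\frac{1-p}p\Big)+\Phi .
\]
So for fixed $p$, Corollary~\ref{cor:main}(b) and (c) hold for $Q^\gamma$. For fixed $p$ and $\kappa$ and for $\delta\le1/100$, we have $Q^\gamma(\delta)=\Theta(W\log\frac1\delta+\Phi)$ under $\kappa$-metric prices.

\paragraph{Comparison with the noiseless problem}
Without noise, the optimal worst-case price of a deterministic algorithm is exactly $D(p)W$. Indeed, every element except the maximum must lose a comparison, and repeatedly comparing the cheapest surviving pair attains this bound by the first paragraph of the proof of Lemma~\ref{lem:cost}. For elements on a line with $\gamma_{ij}$ proportional to $|i-j|$, the estimates in the proof of Corollary~\ref{cor:grid} apply. Any fixed noise level therefore raises the price from $\Theta(n\log n)$ to $\Theta(n\log n\log\log n)$ at $\delta=1/100$.

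\medskip
Our proof that $\Phi$ is a lower bound uses the triangle inequality, through \eqref{eq:pack}. For an individual matrix without that property and $\delta\le1/100$, Theorems~\ref{thm:two} and~\ref{thm:upper} determine the complexity only within a factor $O(1+\log\log n/\log\frac1\delta)$. A constant-factor characterization for all matrices remains open.

\appendices
\section{Useful Lemmas}\label{app:useful}
\begin{lemma}[Standard facts]\label{lem:std}
\leavevmode
\begin{enumerate}
\item[(a)] (Divergence decomposition; see \citealp{kcg}.) Suppose that an algorithm has a finite expected number of queries on $\bx$ and on $\bx'$. Let $M_e$ count its uses of query $e$, which has crossover probability $p_e$. Then $\KL(\P_\bx\|\P_{\bx'})=\sum_e\E_\bx[M_e]D(p_e)$, where the sum is over the queries whose true answers differ on $\bx$ and $\bx'$.
\item[(b)] \citep{bh} For distributions $\P,\P'$ and any event $\cA$, we have $\P(\cA)+\P'(\cA^c)\ge\frac12e^{-\KL(\P\|\P')}$.
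\item[(c)] \citep{dv} For any bounded function $f$, we have $\KL(\P\|\P')\ge\E_{\P}[f]-\log\E_{\P'}[e^f]$.
\item[(d)] \citep{sion} Let $\nu$ range over a compact convex subset of a Euclidean space, and $a$ over a convex subset. If $f(\nu,a)$ is continuous, linear in $\nu$ and convex in $a$, then $\inf_a\max_\nu f=\max_\nu\inf_af$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:chi}
For $0<p<1/2$, we have $\frac{p^2}{1-p}+\frac{(1-p)^2}{p}\le e^{2D(p)}$.
\end{lemma}
\begin{proof}
With $z=1-2p$, the left side equals $(1+3z^2)/(1-z^2)$. Its logarithm is at most
\[
3z^2+\sum_{t\ge1}\frac{z^{2t}}t\le\sum_{t\ge1}\frac{4z^{2t}}{2t-1}=2z\log\frac{1+z}{1-z}=2D(p).\qedhere
\]
\end{proof}

\section{Helper Results on the Scale Entropy}\label{app:helper}
\begin{proof}[Proof of Lemma~\ref{lem:phi}]
(a) The allocation $a_{ik}=1/|\cK|$ gives $\Phi\le W\log|\cK|$. For the second bound, let $h=\lceil\log_2n\rceil$ and $k_0=\lfloor\log_2(W/n)\rfloor$. Every cost is at most $W$, so at most $h$ scales exceed $k_0$. Set $a_{ik}=1/(2h)$ for $k>k_0$, and $a_{ik}=2^{k-k_0-2}$ for $k\le k_0$. This is an allocation. The elements with scale above $k_0$ contribute at most $W\log(2h)$ to \eqref{eq:phi}. An element with scale $k_0-t$, where $t\ge0$, contributes at most
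\[
2^{k_0+1-t}(t+2)\log2\le\frac{4W\log2}{n}.
\]
Hence $\Phi\le W(\log h+5\log2)\le W(\log h+4)$.

(b) The function $f(\nu,a)=\sum_{i,k}w_{ik}\log\frac1{a_{ik}}$ is linear in $\nu$ and convex in $a$, and $\Phi=\inf_a\max_\nu f$. By Gibbs' inequality, $\inf_af=\sum_{i,k}w_{ik}\log\frac{w_i}{w_{ik}}$. Both claims follow from Lemma~\ref{lem:std}(d).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
The costs are $2^\alpha$-metric, so by Theorem~\ref{thm:metric} it suffices to estimate $W$ and $\Phi$. Implied constants depend on $d$ and $\alpha$. The scales lie in $\{0,\dots,k^*\}$, where $2^{k^*}=\Theta(m^\alpha)$.

On any input, the elements of scale $k$ are pairwise at distance at least $2^{k/\alpha}$. There are therefore $O(n2^{-kd/\alpha})$ of them, and they contribute $O(n2^{k(1-d/\alpha)})$ to $\sum_iR_i$.

\smallskip
\noindent\textbf{Regime 1: $\alpha<d$.} The contributions decrease geometrically in $k$. The allocation $a_{ik}=2^{-k-1}$ gives $W+\Phi=O(n)$. Also $W\ge n-1$.

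\smallskip
\noindent\textbf{Regime 2: $\alpha>d$.} The contributions increase geometrically. The allocation $a_{ik}=2^{k-k^*-1}$ gives $W+\Phi=O(m^\alpha)$. Also $W\ge(m-1)^\alpha$.

\smallskip
\noindent\textbf{Regime 3: $\alpha=d$.} Each scale contributes $O(n)$. So $W=O(n\log n)$, and $\Phi=O(n\log n\log\log n)$ by Lemma~\ref{lem:phi}(a).

For the converse, let $\nu$ be uniform on all orders. Take $i$ at distance at least $m/4$ from the boundary of the grid. There are $\Omega(n)$ such elements. For an integer $1\le t\le m/4$, the nearest larger element is at distance exactly $t$ with probability
\[
(2t-1)^{-d}-(2t+1)^{-d}=\Theta(t^{-d-1}).
\]
Hence there is a constant $k_1$, depending only on $d$, such that
\[
w_{ik}=\sum_{t:\ 2^k\le t^d<2^{k+1}}\Theta(1/t)=\Theta(1)\qquad\text{for }k_1\le k\le\log_2n-k_1 .
\]
It follows that $w_i=\Omega(\log n)$, and so $W\ge\sum_iw_i=\Omega(n\log n)$. All terms $w_{ik}\log(w_i/w_{ik})$ are nonnegative, and $\Omega(n\log n)$ of them are $\Omega(\log\log n)$. By Lemma~\ref{lem:phi}(b), $\Phi=\Omega(n\log n\log\log n)$.
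\end{proof}
\end{document}
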